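# Sharp sensitivity of efficient solutions in robust multiobjective optimization: the role of the number of objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the efficient solutions of a minmax robust multiobjective problem move when the uncertainty sets are dilated. The feasible set is compact and convex. The objectives are convex in the decision, and concave and Hölder in the uncertain parameter. Under growth of order $\alpha$ for one nominal scalarization, we strengthen and correct an estimate of Rocca (2022) by means of an integral inequality, which has a converse when $\alpha\ge1$. We then assume Lipschitz dependence on the parameter and growth of order $\alpha\ge2$, uniformly over weights and uncertainty levels. The Hausdorff distance between the efficient sets at levels $\lambda$ and $\lambda+t$, averaged over $\lambda$, is $O(t^{2/\alpha})$ for one objective, $O(t^{4/(3\alpha)})$ for two, $o(t^{1/\alpha})$ for three, and $O(t^{1/\alpha})$ for four or more. All these exponents are optimal. We close with an application to mean-variance portfolios.

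**Keywords** Multiobjective optimization · Robust optimization · Sensitivity analysis · Portfolio optimization

## 1 Introduction

The data of a decision problem are seldom known exactly. Robust optimization evaluates each decision by its worst outcome over an uncertainty set (Ben-Tal & Nemirovski, 1998). With several objectives, the worst case can be taken componentwise [see Kuroiwa and Lee (2012), Fliege and Werner (2014)]. Since the size of the uncertainty set is a modelling choice, one needs to know how much the solutions depend on it.

Crespi et al. (2018) measured this size by a level $\lambda\in[0,1]$ and estimated the displacement of the optimal values. Rocca (2022, Theorem 4.1) considered the solutions. For convex-concave objectives that are Hölder of order $\delta$ in the parameter, and a nominal scalarization with an isolated minimizer of order $\alpha$ and constant $h$, his theorem states that some robust weakly efficient point lies within distance

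$$(2M\lambda/h)^{1/\alpha} \tag{1}$$

of the nominal weakly efficient set. The constant $M$ is recalled in Sect. 2.

Estimates based on growth conditions are classical [see Attouch and Wets (1993), Bonnans and Shapiro (2000, Sect. 4.4) and, for vector problems, Bednarczuk (2007)]. They give the exponent $1/\alpha$ for perturbations that are small in the supremum norm. They give better exponents when the perturbation also has a small Lipschitz constant in the decision variable, which we do not assume. Related results concern approximate solution sets of robust linear programs (Chan & Mar, 2015), first-order dependence on uncertainty sets (Pang, 2010), and second-order derivatives of efficient solution maps (Bao & Cao, 2026).

We improve (1) in two ways. First, under Rocca's hypotheses, we prove an integral inequality for the displacement (Theorem 4.1) and, for $\alpha\ge1$, a converse (Proposition 4.1). For $\delta=1$ the inequality removes the factor 2 and shows that the displacement is always $o(\lambda^{1/\alpha})$. For $\delta<1$ the converse shows that $\lambda$ in (1) must be replaced by $\lambda^\delta$.

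Our main result concerns the whole efficient set. Assume that $\delta=1$ and that growth of order $\alpha\ge 2$ holds uniformly over weights and levels, as it does with $\alpha=2$ for strongly convex objectives. Let $\Omega(t)$ be the Hausdorff distance between the efficient sets at levels $\lambda$ and $\lambda+t$, integrated over $\lambda$. The argument behind (1) gives $\Omega(t)=O(t^{1/\alpha})$ for any number $m$ of objectives. Theorems 4.2 and 4.3 show that this can be improved exactly when $m\le3$:

| Objectives | Bound on $\Omega(t)$ | Sharpness |
|---|---|---|
| $m=1$ | $O(t^{2/\alpha})$ | attained |
| $m=2$ | $O(t^{4/(3\alpha)})$ | no fixed smaller order is valid |
| $m=3$ | $o(t^{1/\alpha})$ | no larger exponent is valid |
| $m\ge4$ | $O(t^{1/\alpha})$ | attained |

Section 2 formulates the problem, and Sect. 3 develops the scalarization tools. Section 4 contains the sensitivity estimates and the examples showing their sharpness. Section 5 treats portfolio optimization, and Sect. 6 lists open questions.

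## 2 Robust multiobjective optimization: problem formulation

Norms are Euclidean. We write $d(x,S)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance, $D(S)$ for the diameter and $|S|$ for the Lebesgue measure.

The following assumptions hold throughout. The sets $X\subseteq\mathbb R^n$ and $\mathcal U_i^0\subseteq\mathcal U_i\subseteq\mathbb R^p$, $i=1,\dots,m$, are nonempty, compact and convex. Each $f_i:X\times\mathcal U_i\to\mathbb R$ is continuous, convex in $x$ and concave in $u$. For some $\delta\in(0,1]$,

$$|f_i(x,u)-f_i(x,u')|\le m_i\|u-u'\|^\delta\qquad(x\in X,\ u,u'\in\mathcal U_i).$$

For $\lambda\in[0,1]$ put

$$\mathcal W_i^\lambda=(1-\lambda)\mathcal U_i^0+\lambda\mathcal U_i,\qquad F_i(x,\lambda)=\max_{u\in\mathcal W_i^\lambda}f_i(x,u).$$

The robust problem at level $\lambda$ is

$$\min_{x\in X}\ (F_1(x,\lambda),\dots,F_m(x,\lambda)).\tag{RMP$^\lambda$}$$

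A feasible point is *weakly efficient* if no feasible point is strictly better in every objective. It is *efficient* if no feasible point is at least as good in every objective and strictly better in one. We denote the weakly efficient set by $E(\lambda)=\mathrm{WEff}(\mathrm{RMP}^\lambda)$.

**Lemma 2.1** *Each $F_i$ is continuous, convex in $x$ and concave in $\lambda$. With $M=\max_i m_iD(\mathcal U_i)^\delta$,*

$$0\le F_i(x,\lambda')-F_i(x,\lambda)\le M(\lambda'-\lambda)^\delta\qquad(0\le\lambda\le\lambda'\le1).\tag{2}$$

*Proof* The value $F_i(x,\lambda)$ is the maximum of $f_i(x,(1-\lambda)u^0+\lambda u)$ over $(u^0,u)\in\mathcal U_i^0\times\mathcal U_i$. This gives continuity, convexity and the upper bound. Concavity follows from the identity $\theta\mathcal W_i^\lambda+(1-\theta)\mathcal W_i^{\lambda'}=\mathcal W_i^{\theta\lambda+(1-\theta)\lambda'}$ for $\theta\in[0,1]$. Finally, the concave function $F_i(x,\cdot)$ is maximal at $1$, so it is nondecreasing. □

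**Remark 2.1** From now on $M$ may be any positive constant satisfying (2). Conversely, any functions $F_i$ with the properties in Lemma 2.1 arise from a robust problem: take $\mathcal U_i=[0,1]$, $\mathcal U_i^0=\{0\}$ and $f_i=F_i$. All the examples in Sect. 4 have this form.

## 3 Robust multiobjective optimization: scalarization and solution paths

Let $\Delta=\{\beta\in\mathbb R^m_+:\sum_i\beta_i=1\}$, and set

$$L(x,\beta,\lambda)=\sum_{i=1}^m\beta_iF_i(x,\lambda),\qquad v(\beta,\lambda)=\min_{x\in X}L(x,\beta,\lambda).$$

Let $X_\beta(\lambda)$ be the set of minimizers. The scalarization theorem for convex problems [see Sawaragi et al. (1985)] states that $E(\lambda)=\bigcup_{\beta\in\Delta}X_\beta(\lambda)$.

**Definition 3.1** Condition (G) holds, with order $\alpha\ge2$ and constant $h>0$, if $\delta=1$ and for every $(\beta,\lambda)\in\Delta\times[0,1]$ there is $x(\beta,\lambda)\in X_\beta(\lambda)$ such that

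$$L(x,\beta,\lambda)-v(\beta,\lambda)\ge h\|x-x(\beta,\lambda)\|^\alpha\qquad(x\in X).\tag{G}$$

For example, (G) holds with $\alpha=2$ when $\delta=1$ and all the functions $f_i(\cdot,u)-h\|\cdot\|^2$ are convex.

We assume (G) in the rest of this section. The minimizer $x(\beta,\lambda)$ is then unique, hence efficient, and by compactness it is continuous in $(\beta,\lambda)$. Thus $E(\lambda)$ is compact and coincides with the efficient set.

Put $d=m-1$ and identify $\beta$ with the vector $b$ of its first $d$ coordinates. This vector ranges over $B=\{b\in\mathbb R^d_+:\sum_jb_j\le1\}$, and

$$L(x,b,\lambda)=F_m(x,\lambda)+\langle b,Z(x,\lambda)\rangle,\qquad Z_j=F_j-F_m.$$

We follow the efficient set along two families of paths. The first is $\lambda\mapsto x(b,\lambda)$, with fixed weights. In the second, the weights react to the level. For $y\in\mathbb R^d$ define

$$b(y,\lambda)=\operatorname*{argmax}_{b\in B}\Big\{v(b,\lambda)-\langle b,y\rangle-\frac M2\|b\|^2\Big\},\qquad \xi(y,\lambda)=x(b(y,\lambda),\lambda).$$

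The maximizer is unique because $v(\cdot,\lambda)$ is concave.

For a partition $0=\lambda_0<\dots<\lambda_N=1$ we always write $t_k=\lambda_k-\lambda_{k-1}$. The next lemma uses the monotonicity argument for saddle functions (Rockafellar, 1970).

**Lemma 3.1** *Assume (G). For every partition, every $b\in B$ and every $y\in\mathbb R^d$,*

$$\sum_k\frac{h\|x(b,\lambda_k)-x(b,\lambda_{k-1})\|^\alpha}{t_k}\le\frac M2,\tag{3}$$

$$\sum_k\frac{h\|\xi(y,\lambda_k)-\xi(y,\lambda_{k-1})\|^\alpha}{t_k}\le\frac{mM}2.\tag{4}$$

*Moreover, for each fixed $b$,*

$$\lim_{t\downarrow0}\ \sup_{0<\lambda'-\lambda\le t}\frac{\|x(b,\lambda')-x(b,\lambda)\|^\alpha}{\lambda'-\lambda}=0.\tag{5}$$

*Proof* By Lemma 2.1, the function $s\mapsto L(x(b,\lambda),b,s)$ has a supergradient $p(b,\lambda)\in[0,M]$ at $s=\lambda$. Let $t=\lambda'-\lambda>0$, $x=x(b,\lambda)$ and $x'=x(b',\lambda')$. Adding two instances of (G) gives

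$$\begin{aligned}2h\|x-x'\|^\alpha&\le[L(x,b',\lambda')-L(x,b,\lambda)]-[L(x',b',\lambda')-L(x',b,\lambda)]\\&\le t\,[p(b,\lambda)-p(b',\lambda')]+\langle b'-b,Z(x,\lambda')-Z(x',\lambda)\rangle.\end{aligned}\tag{6}$$

Taking $b'=b$, dividing by $t$ and summing proves (3).

Now let $b=b(y,\lambda)$. For $c\in B$ and $b_\theta=b+\theta(c-b)$, with $0<\theta\le1$,

$$v(b_\theta,\lambda)-v(b,\lambda)\ge\theta\langle c-b,Z(x(b_\theta,\lambda),\lambda)\rangle.$$

Using the maximality of $b$ and letting $\theta\downarrow0$, we get

$$\langle c-b,Z(x,\lambda)-y-Mb\rangle\le0.$$

Take $c=b'=b(y,\lambda')$ and add the corresponding inequality at $\lambda'$. This yields

$$\langle b'-b,Z(x,\lambda)-Z(x',\lambda')\rangle\le-M\|b'-b\|^2.$$

Each $Z_j$ is $M$-Lipschitz in the level. Hence the last term of (6) is at most

$$-M\|b'-b\|^2+2\sqrt d\,Mt\|b'-b\|\le dMt^2.$$

Dividing (6) by $t$ and summing proves (4).

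Finally, (6) shows that $p(b,\cdot)$ is nonincreasing. Given $\eta>0$, choose a finite subset of $[0,1]$ such that $p(b,\cdot)$ varies by at most $\eta$ on each complementary interval. By (6) and continuity, $2h\|x(b,\lambda')-x(b,\lambda)\|^\alpha\le\eta(\lambda'-\lambda)$ on the closure of each of these intervals. A sufficiently short interval contains at most one point of the finite set. By the triangle inequality, the same bound holds on it with $2^\alpha\eta$ in place of $\eta$. This proves (5). □

Fix $R\ge M$ that bounds the oscillation of every $F_i$ on $X\times[0,1]$. We now show that many paths, from one family or the other, pass close to any given efficient point. The proof uses the volume product inequality of Mahler (1939) in an elementary form. Pairing a cap of a convex body with a polar cap is a known device in polytope approximation [see Arya et al. (2023)].

**Lemma 3.2** *Assume (G) and $d\ge1$. There is a cube $Y\subset\mathbb R^d$ of side $7R$ with the following property. For all $\lambda\in[0,1]$, $x^0\in E(\lambda)$ and $\varepsilon\in(0,R]$, there are convex sets $S\subseteq B$ and $T\subseteq Y$ such that*

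$$|S|\,|T|\ge\frac{(2\varepsilon)^d}{(d!)^2},\tag{7}$$

*and all the points $x(b,\lambda)$, $b\in S$, and $\xi(y,\lambda)$, $y\in T$, lie within distance $(\varepsilon/h)^{1/\alpha}$ of $x^0$.*

*Proof* Write $x^0=x(b^0,\lambda)$ and define

$$g(b)=L(x^0,b,\lambda)-v(b,\lambda),\qquad S=\{b\in B:g(b)\le\varepsilon\}.$$

By (G), $h\|x(b,\lambda)-x^0\|^\alpha\le\varepsilon$ on $S$. The function $g$ is continuous and convex, with $g(b^0)=0$ and $0\le g\le R$. Therefore $S$ is compact and convex, and

$$S\supseteq b^0+(\varepsilon/R)(B-b^0).\tag{8}$$

Choose $s_1,\dots,s_d\in S$ maximizing $J=|\det(s_1-b^0,\dots,s_d-b^0)|$. Then $J>0$ and $|S|\ge J/d!$. The set

$$T^0=\Big\{w\in\mathbb R^d:\sum_j|\langle w,s_j-b^0\rangle|<\varepsilon\Big\}$$

has measure $(2\varepsilon)^d/(d!\,J)$. Hence (7) holds for $T=Z(x^0,\lambda)-Mb^0+T^0$.

By Cramer's rule and maximality, every $s-b^0$ with $s\in S$ is a combination of the vectors $s_j-b^0$ with coefficients in $[-1,1]$. Thus

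$$|\langle w,s-b^0\rangle|<\varepsilon\qquad(w\in T^0,\ s\in S).\tag{9}$$

Applying (8) and (9) to the vertices of $B$ gives $|w_j|<2R$. Each $Z_j$ ranges in an interval of length $2R$, and $0\le Mb_j^0\le R$. So $T$ lies in a fixed cube of side $7R$.

It remains to show that $b=b(y,\lambda)$ belongs to $S$ when $y=Z(x^0,\lambda)-Mb^0+w$ with $w\in T^0$. The point $b$ minimizes

$$c\mapsto g(c)+\langle w,c-b^0\rangle+\frac M2\|c-b^0\|^2$$

over $B$, and this function vanishes at $b^0$. Hence $g(b)\le-\langle w,b-b^0\rangle$. If $g(b)>\varepsilon$, the point $s=b^0+(\varepsilon/g(b))(b-b^0)$ belongs to $S$ and satisfies $\varepsilon\le-\langle w,s-b^0\rangle$. This contradicts (9). □

## 4 Robust multiobjective optimization: sensitivity to uncertainty

### 4.1 Distance from the nominal solutions

In this subsection (G) is not assumed. We use the concavity of the optimal value in $\lambda$, a familiar tool for regularization problems, where the objective is affine in the parameter [see Ito and Takeuchi (2009); for the regularity of the corresponding solution paths see Bungert and Burger (2019)].

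**Theorem 4.1** *Let $\beta\in\Delta$ and $\alpha,h>0$ satisfy*

$$L(x,\beta,0)-v(\beta,0)\ge h\,d(x,X_\beta(0))^\alpha\qquad(x\in X).$$

*For $\lambda\ge0$ put*

$$r(\lambda)=\sup\{d(x,X_\beta(0)):x\in X_\beta(s),\ 0\le s\le\min\{\lambda,1\}\}.$$

*Then*

$$ht\int_t^\infty\frac{r(\lambda)^\alpha}{\lambda^2}\,d\lambda\le Mt^\delta\qquad(0<t\le1).\tag{10}$$

*In particular, every $x\in X_\beta(t)\subseteq E(t)$ satisfies*

$$d(x,E(0))\le r(t)\le(Mt^\delta/h)^{1/\alpha}.\tag{11}$$

*If $\delta=1$, then $\int_0^\infty r(\lambda)^\alpha\lambda^{-2}d\lambda\le M/h$ and $r(t)=o(t^{1/\alpha})$ as $t\downarrow0$.*

*Proof* The function $V(\lambda)=v(\beta,\lambda)-v(\beta,0)$ is continuous, concave and nondecreasing, and $V(t)\le Mt^\delta$. For $x\in X_\beta(s)$ put $\varphi=L(x,\beta,\cdot)-v(\beta,0)$. Then $\varphi$ is concave and nondecreasing, $\varphi\ge V$ and $\varphi(s)=V(s)$. Consequently

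$$h\,d(x,X_\beta(0))^\alpha\le\varphi(0)\le V(s)\le V(1),$$

so $hr^\alpha\le V(1)$ everywhere.

Now let $0<s\le\lambda<1$, with $V$ differentiable at $\lambda$. A supergradient $p$ of $\varphi$ at $s$ is also a supergradient of $V$ at $s$, so $p\ge V'(\lambda)$. Hence

$$\varphi(0)\le V(s)-sp\le V(s)-sV'(\lambda)\le V(\lambda)-\lambda V'(\lambda).$$

Thus $hr(\lambda)^\alpha/\lambda^2\le-(V(\lambda)/\lambda)'$ almost everywhere in $(0,1)$. Integration gives

$$h\int_t^\infty\frac{r(\lambda)^\alpha}{\lambda^2}\,d\lambda\le\Big(\frac{V(t)}t-V(1)\Big)+V(1)\le Mt^{\delta-1},$$

which is (10). Since $r$ is nondecreasing, (11) follows. When $\delta=1$, let $t\downarrow0$ to obtain the integral bound. Then $r(t)^\alpha/(2t)\le\int_t^{2t}r(\lambda)^\alpha\lambda^{-2}d\lambda\to0$. □

Rocca's hypotheses are the case in which the sets $\mathcal U_i^0$ and $X_\beta(0)$ are singletons. Already in that case (10) has a converse.

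**Proposition 4.1** *Let $\alpha\ge1$. Let $r$ be continuous, strictly increasing on $[0,1]$ and constant on $[1,\infty)$, with $r(0)=0$, and suppose that it satisfies (10). For every $m$ and every $M'>M$ there is a problem on $X=[0,r(1)]$, with $\mathcal U_i=[0,1]$, $\mathcal U_i^0=\{0\}$ and Hölder constants $M'$, such that $f_i(x,0)=hx^\alpha$ and $E(\lambda)=\{r(\lambda)\}$ for all $\lambda\in[0,1]$.*

*Proof* Let $a=r(1)$ and $\eta=(M'-M)/a$, and let $\ell:[0,a]\to[0,1]$ be the inverse of $r$. Take every objective equal to

$$f(x,u)=hx^\alpha+\int_x^ah\alpha y^{\alpha-1}\min\Big\{1,\frac u{\ell(y)}\Big\}dy+\eta\Big(au-\int_0^x(u-\ell(y))_+\,dy\Big).$$

This function is continuous, and it is concave and nondecreasing in $u$. For $x>0$,

$$\partial_xf(x,u)=h\alpha x^{\alpha-1}\Big(1-\frac u{\ell(x)}\Big)_+-\eta(u-\ell(x))_+.$$

The derivative is nondecreasing in $x$, negative for $x<r(u)$ and positive for $x>r(u)$. So $f(\cdot,u)$ is convex, with unique minimizer $r(u)$. Concavity in $u$, the identity $\min\{1,t/\ell\}=t\int_{\max\{t,\ell\}}^\infty\lambda^{-2}d\lambda$ and Fubini's theorem give

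$$f(x,u+t)-f(x,u)\le f(x,t)-f(x,0)\le ht\int_t^\infty\frac{r(\lambda)^\alpha}{\lambda^2}d\lambda+\eta at\le M't^\delta.\qquad\square$$

**Remark 4.1** For $\delta<1$, the function given on $[0,1]$ by $r(\lambda)=((1-\delta)M\lambda^\delta/h)^{1/\alpha}$ satisfies (10). Hence (1), as printed in Rocca (2022), can fail for small $\lambda$, and the exponent in (11) is optimal when $\alpha\ge1$.

### 4.2 Sensitivity of the whole efficient set

Define

$$\rho(\lambda,\lambda')=d_H(E(\lambda),E(\lambda')),\qquad\Omega(t)=\int_0^{1-t}\rho(\lambda,\lambda+t)\,d\lambda\quad(0<t<1).$$

For a partition, write $\rho_k=\rho(\lambda_{k-1},\lambda_k)$.

**Theorem 4.2** *Assume (G), and set*

$$q=\frac{\alpha(m+1)}2,\qquad C=\frac{M\sqrt{m!}}2\Big(\frac{2^\alpha}h\Big)^{(m+1)/2}\Big(\frac{7R}2\Big)^{(m-1)/2}.$$

(i) *For all $\lambda,\lambda'$ we have $\rho(\lambda,\lambda')\le(M|\lambda-\lambda'|/(2h))^{1/\alpha}$.*

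(ii) *Every partition satisfies $\sum_k\rho_k^q/t_k\le C$. Consequently*

$$\Omega(t)\le C^{1/q}\,t^{4/(\alpha(m+1))}.\tag{12}$$

(iii) *If $m=3$, then $\sum_k\rho_k^\alpha\to0$ as $\max_kt_k\to0$. Consequently $\Omega(t)=o(t^{1/\alpha})$.*

*Proof* (i) By (3), the bound holds for $\|x(b,\lambda)-x(b,\lambda')\|$ for every $b\in B$.

(ii) For $m=1$ the estimate for partitions follows from (3). Let $m\ge2$ and put $\varepsilon_k=h(\rho_k/2)^\alpha$. By (i), $\varepsilon_k\le R$.

If $\rho_k>0$, one of the sets $E(\lambda_{k-1})$, $E(\lambda_k)$ contains a point $x^0$ at distance $\rho_k$ from the other. Apply Lemma 3.2 to this point, at its level, with $\varepsilon=\varepsilon_k$. Call the resulting sets $S_k$ and $T_k$. If $\rho_k=0$, let both sets be empty.

A path $x(b,\cdot)$ with $b\in S_k$ is within $\rho_k/2$ of $x^0$ at one endpoint of $[\lambda_{k-1},\lambda_k]$. At the other endpoint its distance from $x^0$ is at least $\rho_k$. The same is true of $\xi(y,\cdot)$ for $y\in T_k$. Hence, for such $b$ and $y$,

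$$h\|x(b,\lambda_k)-x(b,\lambda_{k-1})\|^\alpha\ge\varepsilon_k,\qquad h\|\xi(y,\lambda_k)-\xi(y,\lambda_{k-1})\|^\alpha\ge\varepsilon_k.\tag{13}$$

Lemma 3.1 now gives the pointwise inequalities

$$\sum_k\frac{\varepsilon_k}{t_k}\mathbf 1_{S_k}\le\frac M2,\qquad\sum_k\frac{\varepsilon_k}{t_k}\mathbf 1_{T_k}\le\frac{mM}2.\tag{14}$$

Integrate the first over $B$, which has measure $1/d!$, and the second over $Y$. By (7) and the Cauchy–Schwarz inequality,

$$\frac{2^{d/2}}{d!}\sum_k\frac{\varepsilon_k^{(m+1)/2}}{t_k}\le\sum_k\frac{\varepsilon_k}{t_k}\sqrt{|S_k||T_k|}\le\Big(\frac M{2\,d!}\cdot\frac{mM(7R)^d}2\Big)^{1/2}.$$

This rearranges to $\sum_k\rho_k^q/t_k\le C$.

For any $m$ and $s\in[0,t)$, apply this estimate to the partition formed by $0$, $1$ and the points $s+kt\in[0,1]$. Integrating over $s$ gives $\int_0^{1-t}\rho(\lambda,\lambda+t)^q\,d\lambda\le Ct^2$. Hölder's inequality yields (12).

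(iii) Here $d=2$, so (7) reads $\varepsilon_k^2\le|S_k||T_k|$. Fix $\eta>0$ and a sequence of partitions with mesh tending to zero. For each partition let $I=\{k:\varepsilon_k\ge\eta t_k\}$.

By (14), $\sum_{k\in I}\mathbf 1_{S_k}\le M/(2\eta)$. By (5) and (13), this sum is eventually zero at each fixed $b$. Dominated convergence gives $\sum_{k\in I}|S_k|\to0$. Also, (14) gives $\sum_{k\in I}|T_k|\le3M|Y|/(2\eta)$. Therefore

$$\sum_k\varepsilon_k\le\eta+\Big(\sum_{k\in I}|S_k|\Big)^{1/2}\Big(\sum_{k\in I}|T_k|\Big)^{1/2}=\eta+o(1).$$

Since $\eta$ and the sequence were arbitrary, $\sum_k\rho_k^\alpha\to0$ uniformly as the mesh tends to zero. The shifted partitions used in (ii) now give $\int_0^{1-t}\rho(\lambda,\lambda+t)^\alpha d\lambda=o(t)$. Hölder's inequality completes the proof. □

**Remark 4.2** If $\delta<1$, concavity makes $F_i(x,\cdot)$ Lipschitz on $[a,1]$ with constant $Ma^{\delta-1}$, for every $a\in(0,1)$. Provided the growth inequality in (G) holds, Theorem 4.2 therefore applies on $[a,1]$ after rescaling.

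### 4.3 Sharpness of the exponents

**Theorem 4.3** *Let $\alpha\ge2$. In each of the following cases there is a problem, in some finite dimension $n$, that satisfies (G) with order $\alpha$ and has the stated property. Here $c$ denotes a positive constant.*

(i) *For $m=1$: $\rho(\lambda,\lambda')\ge c|\lambda-\lambda'|^{2/\alpha}$ for all $\lambda,\lambda'$.*

(ii) *For $m=2$ and any prescribed positive function $\omega(t)=o(t^{4/(3\alpha)})$: $\limsup_{t\downarrow0}\Omega(t)/\omega(t)=\infty$.*

(iii) *For $m=3$ and any prescribed $\gamma>1/\alpha$: $\rho(\lambda,\lambda')\ge c|\lambda-\lambda'|^\gamma$ for all $\lambda,\lambda'$.*

(iv) *For any $m\ge4$: $\rho(\lambda,\lambda')\ge c|\lambda-\lambda'|^{1/\alpha}$ for all $\lambda,\lambda'$.*

*When $\alpha=2$, the objectives can be taken strongly convex in $x$.*

The examples come from the next lemma. For each index $j$, it makes one efficient point move by $2a_j$ as the level crosses a short interval around $\lambda_j$.

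**Lemma 4.1** *Let $d\ge1$ and $K,C_0\ge1$. Consider a family of data $z_j\in[0,1]^d$, $\lambda_j\in[0,1]$ and $a_j,t_j\in(0,1]$, with $\kappa_j:=a_j^2/t_j\le1$. Put*

$$I_j=\{\nu\in[0,1]:t_j\le|\nu-\lambda_j|\le Kt_j\},$$

*and assume that these sets are not all empty. Suppose that*

$$a_l^2+\kappa_l|\nu-\nu'|\le C_0\Gamma,\qquad\Gamma:=\|z_j-z_l\|^2+|\nu-\nu'|^2,\tag{15}$$

*whenever $j\ne l$, $\nu\in I_j$ and $\nu'\in I_l$. Then there is a problem with $m=d+1$, $\delta=1$ and all $f_i(\cdot,u)-\|\cdot\|^2$ convex, such that*

$$\rho(\lambda,\lambda')\ge ca_j\qquad\text{whenever }\lambda,\lambda'\in I_j\text{ and }\lambda<\lambda_j<\lambda'.$$

*The constant $c>0$ depends only on $K$ and $C_0$.*

*Proof* Let $A=1+2(K+2)C_0$. For a pair $\sigma=(j,\nu)$ with $\nu\in I_j$, let $e=\operatorname{sign}(\nu-\lambda_j)$ and define

$$\zeta_\sigma=(z_j,ea_j)\in\mathbb R^{d+1},\qquad g_\sigma=(2Az_j,0)-2\zeta_\sigma,$$

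$$\ell_\sigma(u)=A\|z_j\|^2-\|\zeta_\sigma\|^2+A(\nu^2-2\nu u)-2e\kappa_j(u-\lambda_j)+(2A+2)u.$$

The affine functions $\ell_\sigma$ are uniformly bounded on $[0,1]$, and their slopes lie in $[0,2A+4]$. For another pair $\sigma'=(l,\nu')$, with sign $e'$, expansion gives

$$\ell_{\sigma'}(\nu)-\ell_\sigma(\nu)-\langle g_\sigma,\zeta_{\sigma'}-\zeta_\sigma\rangle=A\Gamma-\|\zeta_{\sigma'}-\zeta_\sigma\|^2-2e'\kappa_l(\nu-\lambda_l)+2\kappa_j|\nu-\lambda_j|.\tag{16}$$

This quantity is nonnegative:

- If $l=j$ and $e'=e$, it equals $A\Gamma$.
- If $l=j$ and $e'=-e$, it is at least $-4a_j^2+4\kappa_jt_j=0$.
- If $l\ne j$, use $\kappa_l|\nu-\lambda_l|\le\kappa_l|\nu-\nu'|+Ka_l^2$. The quantity is then at least $(A-1)\Gamma-2a_j^2-2(K+1)a_l^2-2\kappa_l|\nu-\nu'|$. This is nonnegative by (15), applied in both orders.

Let $\bar g=\sup_\sigma\|g_\sigma\|$. For $\zeta=(z,s)\in\mathbb R^d\times\mathbb R$ define

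$$Q(\zeta,u)=\inf_\theta\Big\{\sum_\sigma\theta_\sigma\ell_\sigma(u)+\bar g\,\Big\|\zeta-\sum_\sigma\theta_\sigma\zeta_\sigma\Big\|\Big\},$$

where $\theta$ ranges over finitely supported probability vectors. The expression in braces is jointly convex in $(\zeta,\theta)$ and affine in $u$. Hence $Q$ is convex and Lipschitz in $\zeta$, and concave, nondecreasing and Lipschitz in $u$. Since (16) is nonnegative,

$$Q(\zeta,\nu)\ge\ell_\sigma(\nu)+\langle g_\sigma,\zeta-\zeta_\sigma\rangle,\quad\text{with equality at }\zeta=\zeta_\sigma.\tag{17}$$

Choose a simplex $\Pi\supseteq[0,1]^d$ with vertices $w_1,\dots,w_m$. On $X=\Pi\times[0,1]^d\times[-1,1]$ set

$$f_i((w,\zeta),u)=\|w-w_i\|^2+\|\zeta\|^2+Q(\zeta,u)-2A\langle w_i,z\rangle.$$

The minimizer for the weight $\beta$ is $(w,\zeta(w,\lambda))$, where $w=\sum_i\beta_iw_i$ and $\zeta(w,\lambda)$ minimizes $\|\zeta\|^2+Q(\zeta,\lambda)-2A\langle w,z\rangle$ over $[0,1]^d\times[-1,1]$. Thus $E(\lambda)$ is the graph of $\zeta(\cdot,\lambda)$ over $\Pi$. Adding the quadratic growth inequalities for two values of $w$ shows that this map is $A$-Lipschitz. By (17), $\zeta(z_j,\nu)=\zeta_{(j,\nu)}$ for $\nu\in I_j$.

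For $\lambda,\lambda'$ as in the statement and every $w\in\Pi$, it follows that

$$2a_j=\|\zeta(z_j,\lambda)-\zeta(z_j,\lambda')\|\le\|\zeta(z_j,\lambda)-\zeta(w,\lambda')\|+A\|w-z_j\|.$$

Hence the point $(z_j,\zeta(z_j,\lambda))\in E(\lambda)$ has distance at least $2a_j/(1+A)$ from $E(\lambda')$. □

*Proof of Theorem 4.3* We first take $\alpha=2$.

*One objective.* On $X=[0,1]$ let $f(x,u)=x^2+2u(1-x)$. Then $E(\lambda)=\{\lambda\}$.

*Two objectives.* Take $d=1$, $K=2$ and an increasing sequence of integers $N_k\ge4$, $k\ge1$. For $j=(k,i)$ with $0\le i\le N_k^3$, put

$$t_j=N_k^{-3},\quad\lambda_j=it_j,\quad a_j=4^{-k}N_k^{-2},\quad z_j=4^{-k}+a_j\,(i\bmod N_k^2).$$

Then $\kappa_j=16^{-k}/N_k$ and $z_j\in[4^{-k},2\cdot4^{-k})$. We check (15) with $C_0=6$, for distinct indices $l=(k,i)$ and $j=(k',i')$.

- If $k'\ne k$, then $a_l,\kappa_l\le4^{-k}\le2|z_j-z_l|$. The left side of (15) is at most $5\Gamma$.
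- If $k'=k$ and $p:=|i-i'|\le N_k^2/2$, then $|z_j-z_l|\ge pa_l$ and $|\nu-\nu'|\le(p+4)t_l$. The left side is at most $(p+5)a_l^2\le6\Gamma$.
- If $k'=k$ and $p>N_k^2/2$, then $|\nu-\nu'|\ge(p-4)t_l\ge1/(4N_k)\ge\max\{a_l,\kappa_l\}$. The left side is at most $2\Gamma$.

Let $\tau_k=3N_k^{-3}$. The closed middle third of any interval $[\lambda,\lambda+\tau_k]\subseteq[0,1]$ contains some $\lambda_{(k,i)}$. Lemma 4.1 gives

$$\rho(\lambda,\lambda+\tau_k)\ge c\,4^{-k}N_k^{-2}\qquad(0\le\lambda\le1-\tau_k).$$

Since $\omega(t)=o(t^{2/3})$, we can choose $N_k$ so that $4^{-k}N_k^{-2}\ge k\,\omega(\tau_k)$. Then

$$\inf_\lambda\rho(\lambda,\lambda+\tau_k)/\omega(\tau_k)\to\infty,\tag{18}$$

which proves (ii).

*Three or more objectives.* We encode the level in a Cantor set of weights, in the spirit of the example of Whitney (1935). Let $N$ and $P$ be positive integers and $H=2N+1$, with $2\le P\le\min\{N^d,H^2\}$. Choose an injection $\pi:\{0,\dots,P-1\}\to\{1,\dots,N\}^d$ and let $K=3P$. For each nonempty word $j=(j_1,\dots,j_k)$ in the digits $0,\dots,P-1$, put

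$$\lambda_j=\sum_{i=1}^kj_iP^{-i},\quad t_j=P^{-k},\quad z_j=\sum_{i=1}^k\pi(j_i)H^{-i},\quad a_j=H^{-k}.$$

Suppose that the longest common initial segment of two distinct words $j,l$ has length $i\ge0$. Regard missing digits of $z_j$ and $z_l$ as zero vectors. In some coordinate the digits in position $i+1$ differ, so

$$\|z_j-z_l\|\ge H^{-i-1}-N\sum_{k\ge i+2}H^{-k}=\tfrac12H^{-i-1}.$$

On the other hand, $a_l\le H^{-i}$, $\kappa_l\le(P/H^2)^i$ and $|\nu-\nu'|\le(2K+1)P^{-i}$. Thus (15) holds with $C_0=8(K+1)H^2$.

Given $\lambda<\lambda'$, choose $k\ge1$ with $3P^{-k}\le\lambda'-\lambda<3P^{1-k}$. Some word $j$ of length $k$ has $\lambda_j\in[\lambda+P^{-k},\lambda'-P^{-k}]$. Then $\lambda,\lambda'\in I_j$, and Lemma 4.1 gives

$$\rho(\lambda,\lambda')\ge cH^{-k}\ge c'(\lambda'-\lambda)^{\log H/\log P}.$$

For $d=2$ take $P=N^2$. The exponent tends to $1/2$ as $N\to\infty$, which proves (iii). For $d=3$ take $N=5$, $H=11$ and $P=121$. The exponent equals $1/2$, which proves (iv) for $m=4$. Repeating an objective covers $m>4$.

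*Orders $\alpha>2$.* We use the following case of the embedding theorem of Assouad (1983): there are $n'$, $c>0$ and a map $\Theta:\mathbb R^n\to\mathbb R^{n'}$ with

$$c\|x-x'\|^{2/\alpha}\le\|\Theta(x)-\Theta(x')\|\le\|x-x'\|^{2/\alpha}.$$

Start from one of the examples above, and let $X'$ be a closed ball containing $\Theta(X)$. On $X\times X'$ define

$$\tilde f_i((x,y),u)=f_i(x,u)+\Psi(x,y),\qquad\Psi(x,y)=\max_{x'\in X}\{\|y-\Theta(x')\|^\alpha-\|x-x'\|^2\}.$$

Both $f_i-\|x\|^2$ and $\Psi+\|x\|^2$ are convex, so $\tilde f_i$ is convex in $(x,y)$. Moreover $\Psi(x,\Theta(x))=0$ and $\Psi(x,y)\ge\|y-\Theta(x)\|^\alpha$.

Write $x^*=x(\beta,\lambda)$. The new scalarized objective exceeds its value at $(x^*,\Theta(x^*))$ by at least $\|x-x^*\|^2+\|y-\Theta(x)\|^\alpha$. Since $X$ is bounded and

$$\|y-\Theta(x^*)\|\le\|y-\Theta(x)\|+\|x-x^*\|^{2/\alpha},$$

the new problem satisfies (G) with order $\alpha$. Its efficient set is the graph of $\Theta$ over $E(\lambda)$, so its Hausdorff distances are at least $c\,\rho^{2/\alpha}$. This gives (i), (iii) and (iv). For (ii), start from an example satisfying (18) with $\omega^{\alpha/2}$ in place of $\omega$. □

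## 5 Application to mean-variance portfolio optimization

Consider the model of Markowitz (1952) without short sales:

$$X=\Big\{x\in\mathbb R^n_+:\sum_jx_j=1\Big\},\qquad f_1(x,\mu)=-\langle\mu,x\rangle,\qquad f_2(x,\Sigma)=x^T\Sigma x.$$

The expected returns and the covariance matrix range over compact convex sets $\mathcal U_1$ and $\mathcal U_2$, with nominal instances $\mu^0$ and $\Sigma^0$. Let $M$ be the largest absolute value of an entry of $\mu-\mu^0$ or $\Sigma-\Sigma^0$ over these sets, and suppose $M>0$. Let $\Lambda$ be the largest absolute value of an entry of $\mu$ or $\Sigma$.

**Theorem 5.1** *Assume that the eigenvalues of all matrices in $\mathcal U_2$ are at least $\underline\sigma>0$. For $\theta\in(0,1]$, let $x_\theta(\lambda)$ minimize $(1-\theta)F_1+\theta F_2$ at level $\lambda$, and put $E_\theta(\lambda)=\{x_\tau(\lambda):\theta\le\tau\le1\}$.*

(i) *The path $x_\theta:[0,1]\to X$ has length at most $(M/(2\theta\underline\sigma))^{1/2}$.*

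(ii) *For $0<t<1$,*

$$\int_0^{1-t}d_H(E_\theta(\lambda),E_\theta(\lambda+t))\,d\lambda\le\frac{(15M\sqrt\Lambda)^{1/3}}{\sqrt{\theta\underline\sigma}}\;t^{2/3}.$$

*Proof* Each $F_i(x,\cdot)$ is affine with slope in $[0,M]$. By Remark 2.1, the pair $((1-\theta)F_1+\theta F_2,\,F_2)$ defines a robust problem. It satisfies (G) with $\alpha=2$ and $h=\theta\underline\sigma$, and its efficient set is $E_\theta(\lambda)$. Part (i) follows from (3) and the Cauchy–Schwarz inequality. For (ii), apply (12) with $m=2$ and $R=2\Lambda$. Then $q=3$ and $C=4M\sqrt{14\Lambda}\,h^{-3/2}\le15M\sqrt\Lambda\,h^{-3/2}$. □

These bounds depend on the number of assets only through $M$, $\Lambda$ and $\underline\sigma$. For fixed $n$, a Lipschitz estimate also follows from Bonnans and Shapiro (2000, Proposition 4.32). Its constant involves the Lipschitz constant of the perturbation in $x$, which can be of order $M\sqrt n$.

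## 6 Concluding remarks

Under (G), the efficient set can move by an amount comparable to $|\lambda-\lambda'|^{1/\alpha}$ between every two levels if and only if there are at least four objectives. With fewer objectives, concavity in the uncertain parameter forces a smaller average displacement.

Two questions remain open. For $m=3$ we have determined the optimal exponent, but not whether $o(t^{1/\alpha})$ can be replaced by an explicit bound, such as one with a logarithmic gain. Also, for $\alpha=2$ and $m=2,3,4$ our examples use $2m-1$ decision variables, and we do not know the optimal exponents in every smaller dimension.
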